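# Travelling waves of every large speed in a kinetic mean-field game of inertial agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kinetic mean-field game (MFG) version of the Czirók model, due to Grover and Huo, travelling waves have been found numerically only when the unit cost of control $r$ is below a critical value. We ask which speeds $\omega$ a wave can have. We keep the cubic response and top-hat kernel of that model, and take a ring at least $4.2$ interaction ranges long. We prove that spatially inhomogeneous waves exist at every speed $|\omega|\ge C r^{1/6}$ and at no speed $|\omega|<c\,r^{1/6}$, with constants that are uniform for $r$ bounded away from zero. Waves therefore exist at every control cost and every positive noise level. The waves we construct are trains of platoons in which the agents move against their preferred direction. Their cost is of order $\omega^6$, the largest possible order, so the ergodic game has infinite price of anarchy at fixed parameters. We do not address their stability.

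> How fast can a wave travel through a population of agents who each steer optimally? We show that in a game-theoretic model of flocking on a ring there is no upper limit. The population can be locked into evenly spaced platoons that move at any sufficiently high speed. Everyone would be better off in a uniform state, but inertia makes it unprofitable for one agent to leave. Raising the price of control does not remove the waves. It raises the speed of the slowest one.

## I. Introduction

This paper is about the set of travelling wave equilibria of a game played by many inertial agents. Mean-field games [1,2] describe such populations by a Fokker–Planck (FP) equation coupled to a Hamilton–Jacobi–Bellman (HJB) equation. Grover and Huo [3] proposed an MFG counterpart of the Czirók model of collective motion [4,5]. They analyzed the linear stability of its homogeneous ordered states and computed a critical control cost $r_c$. Their iterative solver produced travelling waves for $r$ slightly below $r_c$, and none for $r>r_c$.

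This suggests that $r_c$ separates a regime with waves from a regime without them. A picture of that kind has been established for oscillator games, whose study goes back to Yin et al. [6]. In the discounted Kuramoto MFG [7], all equilibria converge to the uniform state below the critical coupling [8]. Above it, the synchronized stationary state is unique up to rotation [9].

Oscillating solutions of other non-monotone MFGs have been obtained by bifurcation [10,11] and by minimization [12]. Travelling waves are known in first-order congestion models [13], and in reaction–diffusion harvesting games, where their speeds can fill an interval [14]. The inefficiency of equilibria has been studied near bifurcation for oscillators [15] and explicitly for linear-quadratic games [16]. These works concern agents without inertia. We know of no earlier result on the range of wave speeds in the model of Ref. [3], or on its waves for $r>r_c$.

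In this paper, we determine the set of speeds up to a constant factor. Fix the noise level, the response function, a ring length $l\ge 21/5$, and any $r_0>0$. Theorems 1 and 2 give constants $c_*,C_*>0$ such that, for all $r\ge r_0$,

$$\{|\omega|\ge C_*r^{1/6}\}\ \subset\ \{\text{speeds of inhomogeneous waves}\}\ \subset\ \{|\omega|\ge c_*r^{1/6}\}.$$

We also show that every inhomogeneous wave costs strictly more than the homogeneous states. For $|\omega|\ge C_*r^{1/6}$, the worst cost at speed $\omega$ is of exact order $\omega^6$.

Our analysis uses the Hopf–Cole transformation for quadratic MFGs [17], applied to kinetic games by Camilli [18], and decay estimates in the spirit of Agmon [19]. The platoons resemble the cluster crystals formed by soft repulsive particles [20]. Their separation by one interaction range recalls long-range segregation problems [21]. The new ingredient is the mechanism that holds them together: an agent that leaves is too fast to adapt to the individual platoons it passes.

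## II. The mean-field game Czirók model revisited

Agents move on the ring $\mathbb T_l=\mathbb R/l\mathbb Z$, $l>2$, according to $dx=u\,dt$, $du=\alpha\,dt+\sigma\,dW$. Given the population density $\rho(t,x,u)$, each agent minimizes

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[(u-G(m(t,x)))^2+r\alpha^2\big]dt,$$

where

$$m(t,x)=\frac l2\int_{x-1}^{x+1}\!\int_{\mathbb R}u\,\rho(t,x',u)\,du\,dx',\qquad G(u)=\frac{h+1}{5}u-\frac{h}{125}u^3 .$$

Here $\sigma,r,h>0$. With $H$ the relative value function and $\chi$ the average cost, the MFG system of Ref. [3] is

$$\rho_t+u\rho_x=\frac1{2r}(\rho H_u)_u+\frac{\sigma^2}2\rho_{uu},\qquad H_t+uH_x+\frac{\sigma^2}2H_{uu}-\frac{H_u^2}{4r}+(u-G(m))^2=\chi .\tag{1}$$

Each root of $G(\xi)=\xi$ gives a homogeneous Gaussian equilibrium with cost $\chi=\sigma^2\sqrt r$.

### A. Travelling waves

Put $y=x-\omega t$, $v=u-\omega$ and $L=v\partial_y+\frac{\sigma^2}2\partial_v^2$. For functions of $(y,v)$, the HJB equation becomes

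$$LH-\frac{H_v^2}{4r}+(v-b(y))^2=\chi,\tag{2}$$

where $b=G(m)-\omega$ is the preferred velocity in the moving frame.

**Definition 1.** A *travelling wave of speed $\omega$* consists of smooth functions $\rho(y,v)$, $H(y,v)$ and a number $\chi$ with the following properties.

- Eq. (2) holds with $b=G(m)-\omega$, and $v^2/C-C\le H\le C(1+v^2)$ for some $C>0$.
- $\rho$ is a probability density with finite second moment in $v$. It is invariant under $dy=v\,dt$, $dv=-\frac{1}{2r}H_v\,dt+\sigma\,dW$.

The wave is *inhomogeneous* if $\rho$ depends on $y$.

A travelling wave is a classical solution of Eqs. (1). Lemma 2 below confirms that it is a Nash equilibrium with cost $\chi$.

### B. Best response and the operator eigenvalue equation

Let $\kappa=1/(2r\sigma^2)$. The substitution $\psi=e^{-\kappa H}$ turns Eq. (2) into

$$L\psi=\kappa\big((v-b)^2-\chi\big)\psi .\tag{3}$$

In this subsection $b$ is any continuous function on a circle $\mathbb T$, and $\check b(y)=b(-y)$. Let $Z_t=(y_t,v_t)$ be the uncontrolled process, with generator $L$, and set

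$$P^b_tf(z)=\mathbb E_z\Big[e^{-\kappa\int_0^t(v_s-b(y_s))^2ds}f(Z_t)\Big].$$

We use the Krein–Rutman theorem in the following form [22, Sec. V.5]. Suppose a compact operator on $C_0(\mathbb T\times\mathbb R)$ has positive spectral radius and maps nonzero nonnegative functions to everywhere positive ones. Then its spectral radius is an algebraically simple eigenvalue with a positive eigenfunction, and no other eigenvalue has a positive eigenfunction.

**Lemma 1.**

(i) There are a unique $\chi_b\ge0$ and, up to a factor, a unique positive $\psi_b\in C_0$ with $P_t^b\psi_b=e^{-\kappa\chi_bt}\psi_b$. The function $\psi_b$ is bounded above and below by Gaussians in $v$. If $b$ is smooth, $\psi_b$ is a smooth solution of Eq. (3).

(ii) We have $\chi_b=\chi_{\check b}=\chi_{-b}$. The probability density $\varrho_b\propto\psi_b(y,v)\psi_{\check b}(-y,v)$ has flux $\int v\varrho_b\,dv$ independent of $y$. For smooth $b$, it is invariant under the feedback $\alpha=\sigma^2\partial_v\log\psi_b$.

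(iii) The marginal $N_b=\int\varrho_b\,dv\in C(\mathbb T)$ and the mean $w_b=\iint v\varrho_b$ depend continuously on $b$. Bounded sets of $b$ give relatively compact sets of $N_b$. If $b\in C^k$, then $N_b\in C^k$.

*Proof.* Constants in this proof depend on $r,\sigma,\mathbb T$ and a bound for $\|b\|_\infty$.

(i) Outside an event of probability $Ce^{-v^2/C}$, we have $|v_s|\ge|v|/2$ on $[0,1]$. Hence $P_1^b1\le Ce^{-v^2/C}$. For $|f|\le1$, the function $P_1^bf$ differs from $\mathbb E_z[P^b_{1-s}f(Z_s)]$ by at most $Cs(1+v^2)$. Since $Z_s$ has a nondegenerate periodized Gaussian density, these functions $P_1^bf$ are locally equicontinuous. Thus $P_1^b$ is compact.

The operator $P_1^b$ dominates the one with potential $2\kappa(v^2+\|b\|_\infty^2)$, which is positivity improving. In particular, $P_1^bf\ge cf$ for a fixed compactly supported $f\ge0$, so the spectral radius is positive. Krein–Rutman applies, and simplicity makes $\psi_b$ an eigenfunction of every $P_t^b$. Also $\chi_b\ge0$, since $\|P_t^b\|\le1$.

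Normalize $\sup\psi_b=1$. The preceding bounds give Gaussian decay and equicontinuity of $\psi_b$, uniformly over bounded sets of $b$. So $\psi_b\ge\frac12$ on a ball of fixed size inside a fixed compact set. Then $\psi_b\ge P_1^b\psi_b\ge c$ for $|v|\le1$. By the Cameron–Martin formula, the event $\sup_{s\le1}|v_s-(1-s)v|\le1$ has probability at least $ce^{-Cv^2}$. This gives the Gaussian lower bound. Eq. (3) holds in distributions, and smoothness for smooth $b$ follows from Hörmander's theorem [23].

(ii) Under Lebesgue initial measure, $s\mapsto(-y_{t-s},v_{t-s})$ has the same law as $Z$. Hence $\psi_{\check b}(-y,v)$ is a positive eigenfunction of the adjoint of $P_t^b$. Pairing it with $\psi_b$ gives $\chi_{\check b}=\chi_b$. The reflection $z\mapsto-z$ gives $\chi_{-b}=\chi_{\check b}$.

It follows that $\varrho_b$ is invariant for the Doob transform $f\mapsto e^{\kappa\chi_bt}\psi_b^{-1}P^b_t(\psi_bf)$. The paths of this process satisfy $\dot y=v$. Hence $\iint vf'(y)\varrho_b=0$ for all $f\in C^1(\mathbb T)$, so the flux is constant. For smooth $b$, Girsanov's theorem identifies the drift.

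(iii) Relative compactness follows from the uniform bounds in (i). The Gaussian bound on $P_1^b$ also holds locally uniformly for complex $b$. So $P_1^b$ is analytic in $b$ as an operator from $C_0$ to the space with norm $\sup e^{|v|}|f|$. Perturbation theory for a simple eigenvalue [24] shows that $b\mapsto(N_b,w_b)$ is $C^\infty$. Finally, $N_{b(\cdot+s)}=N_b(\cdot+s)$, and $s\mapsto b(\cdot+s)$ is $C^k$ into $C(\mathbb T)$ when $b\in C^k$. ∎

**Lemma 2.** Let $b$ be smooth, and let $(H,\chi)$ be a smooth solution of Eq. (2) with the growth in Definition 1. Then $\chi=\chi_b$ and $e^{-\kappa H}\propto\psi_b$. If $\mathbb Ev_0^2<\infty$, every progressively measurable control with $\mathbb E\int_0^T\alpha^2<\infty$ for all $T$ has $J\ge\chi$. The feedback $\alpha=-H_v/2r$ attains equality.

*Proof.* The first claim follows from the Feynman–Kac formula and Lemma 1(i). For a controlled path, let $T_R$ be the first time $|v_t|\ge R$, and put $T'=T\wedge T_R$. Itô's formula gives

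$$\mathbb E\!\int_0^{T'}\!\big[(v-b)^2+r\alpha^2-\chi\big]dt=\mathbb EH(y_0,v_0)-\mathbb EH(y_{T'},v_{T'})+r\,\mathbb E\!\int_0^{T'}\!\Big(\alpha+\frac{H_v}{2r}\Big)^2dt .$$

For the feedback, the lower bound on $H$ gives non-explosion and $J\le\chi$. For a general control, $\mathbb E\sup_{t\le T}v_t^2<\infty$, so we may let $R\to\infty$. If $J<\infty$, then $\mathbb Ev_T^2$ is bounded along some sequence $T\to\infty$. The upper bound on $H$ then gives $J\ge\chi$. ∎

## III. Speed and cost of an arbitrary wave

From now on $r\ge r_0>0$, and positive constants $c,C$ depend only on $\sigma,h,l,r_0$. A bar denotes the spatial average. We write $\theta=\bar b$ and $\operatorname{Var}b=\overline{b^2}-\theta^2$.

**Theorem 1.** Fix $\sigma,h,r_0>0$ and $l>2$. There are $c_*,C>0$ such that, for every $r\ge r_0$, each inhomogeneous travelling wave satisfies

$$|\omega|\ge c_*r^{1/6},\qquad \sigma^2\sqrt r<\chi\le C\omega^6 .$$

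*Proof.* Let $\mathbb E$ denote integration against $\rho$. Put $\alpha=-H_v/2r$, $n=\int\rho\,dv$ and $w=\mathbb Ev$. By Lemma 2, $\chi=\mathbb E[(v-b)^2+r\alpha^2]$. Stationarity gives $\int v\rho\,dv=w/l$, so

$$m(y)=w+\frac{\omega l}2\int_{y-1}^{y+1}n,\qquad \mathbb E[vb]=w\theta .\tag{4}$$

Let $\alpha_0=-(v-\theta)/\sqrt r$. The only invariant law of this Ornstein–Uhlenbeck feedback is uniform in $y$ and Gaussian in $v$, with mean $\theta$ and variance $\sigma^2\sqrt r/2$. If $b$ were constant, Lemma 2 would give $\alpha=\alpha_0$, and the wave would be homogeneous. So $b$ is not constant.

*Step 1: a bound on $m$.* Used against the field $-b$, the feedback $\alpha$ costs $\chi+4w\theta$. This is at least $\chi_{-b}=\chi$, so $w\theta\ge0$. If $|w|$ exceeded a large multiple of $1+|\omega|$, Eq. (4) and the sign of the cubic term of $G$ would give $wb<0$ everywhere. Hence

$$\|m\|_\infty\le C(1+|\omega|).\tag{5}$$

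*Step 2: the lower bound on $\chi$.* Multiply Eq. (3) by $\psi$ and integrate. The Gaussian decay of $\psi$ and a cutoff in $v$ justify this. The transport term vanishes, and completing the square gives

$$(\chi-\sigma^2\sqrt r)\iint\psi^2=\iint\big(\sigma^2\sqrt r\,\psi_v+(v-b)\psi\big)^2 .$$

If the right side were zero, then $\psi=f(y)\exp[-(v-b(y))^2/(2\sigma^2\sqrt r)]$. Eq. (3) would reduce to $v\psi_y=0$, forcing $b$ to be constant. So $\chi>\sigma^2\sqrt r$.

*Step 3: comparison with $\alpha_0$.* Let $\mathcal E=\mathbb E(\alpha-\alpha_0)^2$. Stationarity of $(v-\theta)^2$ gives $2\mathbb E[\alpha(v-\theta)]=-\sigma^2$. With Eq. (4), this yields

$$\chi=\sigma^2\sqrt r+r\mathcal E+\mathbb Eb^2-\theta^2 .$$

The control $\alpha_0$, started from its own invariant law, costs $\sigma^2\sqrt r+\operatorname{Var}b$. Therefore

$$\chi\le\sigma^2\sqrt r+\operatorname{Var}b,\qquad r\mathcal E\le\overline{b^2}-\mathbb Eb^2 .\tag{6}$$

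*Step 4: the Fourier modes of the density.* For $0\ne k\in\frac{2\pi}{l}\mathbb Z$, put $\nu_k=\mathbb Ee^{iky}$. Let $\beta(t)=\sqrt r\,(1-e^{-t/\sqrt r})$ and

$$F_t=\exp\Big(ik\big[y+\theta t+(v-\theta)\beta(t)\big]-\frac{k^2\sigma^2}2\int_0^t\beta^2\Big).$$

Direct differentiation gives $\partial_tF_t=(L+\alpha_0\partial_v)F_t$, while stationarity gives $\mathbb E(L+\alpha\partial_v)F_t=0$. Thus $\frac d{dt}\mathbb EF_t=\mathbb E[(\alpha_0-\alpha)\partial_vF_t]$. Since $F_t\to0$ uniformly as $t\to\infty$,

$$|\nu_k|\le\mathcal E^{1/2}\int_0^\infty|k|\beta(t)\,e^{-\frac{k^2\sigma^2}{2}\int_0^t\beta^2}dt\le C|k|^{-1/3}\mathcal E^{1/2}.$$

For the last inequality, use $ct\le\beta\le t$ on $[0,1]$. On $[1,\infty)$, use $\beta\le C\beta^2$, which bounds that part of the integral by $C/|k|$. Both estimates are uniform in $r\ge r_0$. We conclude that $\sum_{k\ne0}|k|^{-1}|\nu_k|^2\le C\mathcal E$.

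*Step 5: conclusion.* Let $[f]^2=\sum_k|k||f_k|^2$, where $f_k$ are the Fourier coefficients of $f$. This is a constant multiple of

$$\iint\frac{|f(y)-f(y')|^2}{\sin^2(\pi(y-y')/l)}\,dy\,dy'.$$

So composition with a Lipschitz function multiplies $[f]$ by at most its Lipschitz constant. By Eq. (5), $[b^2]\le C(1+|\omega|)^5[m]$. By Eq. (4), $|m_k|\le|\omega||\nu_k|/|k|$ for $k\neq0$. Now Eq. (6) and the Cauchy–Schwarz inequality give

$$r\mathcal E\le[b^2]\Big(\sum_{k\ne0}|k|^{-1}|\nu_k|^2\Big)^{1/2}\le C|\omega|(1+|\omega|)^5\,\mathcal E .$$

If $\mathcal E=0$, all $\nu_k$ vanish and $b$ is constant, which we have excluded. Hence $r\le C|\omega|(1+|\omega|)^5$. Since $r\ge r_0$, this gives first $|\omega|\ge c$ and then $r\le C\omega^6$. The upper bound on $\chi$ follows from Eqs. (5) and (6). ∎

## IV. Platoon waves

Let $q$ be an integer such that $d=l/q$ satisfies

$$\tfrac{21}{20}\le d\le\tfrac43,\qquad\text{and put }\delta=d-1 .\tag{7}$$

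Such a $q$ exists for every $l\ge21/5$. For the value $l=10$ used in Ref. [3], both $q=8$ and $q=9$ qualify.

**Theorem 2.** Fix $\sigma,h,r_0>0$ and $l,q$ satisfying Eq. (7). There are $C_*,C,c>0$ such that, for every $r\ge r_0$ and every $\omega\ge C_*r^{1/6}$, there is an inhomogeneous travelling wave of speed $\omega$. Its density is even and $d$-periodic in $y$, and it has the following properties.

(a) The fraction of agents whose position $y$ is farther than $\delta/2$ from $d\mathbb Z$ is at most $C(r/\omega^6)^{1/3}$.

(b) We have $\iint(u-\omega)^2\rho\le C$, while $G(m)\le-c\,\omega^3$ everywhere.

(c) The cost satisfies $\big|\chi-(\omega-G(\omega d/2))^2\big|\le Cr$.

The reflection $(x,u)\mapsto(-x,-u)$ gives the waves of speed $-\omega$.

We first describe the mechanism informally. An agent inside a platoon senses only that platoon, and its preferred velocity in the moving frame is $-a$, with $a\asymp\omega^3$. In the middle of a gap it would sense two platoons. Since $G$ is cubic, it would then prefer about $-8a$.

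Staying in the platoon costs about $a^2$. An agent that leaves at a relative speed of order $a$ cannot afford to adjust its velocity from platoon to gap. It therefore pays about $\operatorname{Var}b$ at best, and we show that $\operatorname{Var}b>a^2$. Steering to remain inside a platoon costs an amount of order $r$, which is small compared with $a^2$ when $\omega^6\gg r$.

Throughout this section $C_*$ is large. Then $\omega$ is large and $\gamma:=1/(\kappa\omega^6)$ is small. Also $\kappa\le\kappa_0:=1/(2r_0\sigma^2)$.

### A. The fixed point equation

We work on $\mathbb T_d$, identified with $[-d/2,d/2]$. Note that $2\delta\le d/2$. Let $\varrho$ be a probability density on $\mathbb T_d\times\mathbb R$ with marginal $n$ and constant flux $w/d$, and let $\rho=\varrho/q$ be its periodic extension.

The window $[y-1,y+1]$ consists of two periods with two end pieces of length $\delta$ removed. Modulo $d$, these pieces make up $[y-\delta,y+\delta]$. Hence

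$$m=w+\frac{\omega d}2(1+D),\qquad D(y)=1-\int_{y-\delta}^{y+\delta}n,$$

and

$$b=-B(D),\qquad B(s)=\omega-G\Big(w+\frac{\omega d}{2}(1+s)\Big).\tag{8}$$

We must solve $(n,w)=(N_b,w_b)$. If $n$ is even, then so are $b$ and $N_b$, by Lemma 1(ii). This symmetry is what allows us to prescribe $\omega$.

Write $\tau_n(t)=\int_t^{d/2}n$. Let $\mathcal A$ be the closed convex set of pairs $(n,w)\in C(\mathbb T_d)\times[-1,1]$ in which $n$ is an even probability density with $\tau_n(3\delta/4)\le\gamma$. For $(n,w)\in\mathcal A$, define $b$ by Eq. (8), and set

$$a=B(0),\qquad A=\sqrt\kappa\,a,\qquad V=\kappa(b^2-a^2),\qquad\Theta(y)=A^2\,\tau_n\big((\delta-|y|)_+\big).$$

As $\omega\to\infty$, we have $a/\omega^3\to hd^3/1000$ and $B(s)/a\to(1+s)^3$ in $C^1[0,1]$, uniformly in $w$. Hence $A^2\asymp1/\gamma$ is large, $|b|\le9a$, and

$$5A^2D\le V\le64A^2D .\tag{9}$$

The function $\Theta$ is continuous and nondecreasing in $|y|$. It equals $A^2/2$ for $|y|\ge\delta$, and $\Theta(\delta/4)\le C$. All estimates in subsections A–C are uniform over $\mathcal A$.

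**Lemma 3.** We have $\Theta\le V\le128\,\Theta$ and $\bar V-\kappa\theta^2\ge A^2/8$.

*Proof.* For $0\le y\le\delta$, we have $D(y)=\tau_n(\delta-y)+\tau_n(\delta+y)$. This lies between $\tau_n(\delta-y)$ and $2\tau_n(\delta-y)$. For $\delta\le y\le d/2$, we have $D(y)\ge1-\tau_n(y-\delta)-\gamma\ge\frac14$. The first claim now follows from Eq. (9).

The same formulas give $D\le\frac12+\gamma$ on $|y|\le\delta$, and $D\ge1-2\gamma$ on $|y|\ge7\delta/4$. These sets occupy fractions $p_1\ge2/21$ and $p_2\ge1/8$ of the circle. On the first, $-b/a\le27/8+o(1)$. On the second, $-b/a\ge8-o(1)$. Here $o(1)\to0$ as $C_*\to\infty$. Therefore

$$\frac{\operatorname{Var}b}{a^2}\ge\frac{(37/8)^2}{1/p_1+1/p_2}-o(1)\ge\frac{37}{32}-o(1)\ge\frac98 .$$

Finally, $\bar V-\kappa\theta^2=\kappa(\operatorname{Var}b-a^2)$. ∎

### B. Confinement by inertia

Put $\psi=\psi_b$, $\Lambda=\kappa(\chi_b-a^2)$ and $Q=\kappa v^2-2\kappa vb+V$. Eq. (3) then reads $L\psi=(Q-\Lambda)\psi$. The potential $Q$ is very negative near $v=b$. We remove this negative part by adding a derivative along the free flow, as one does with correctors in averaging theory.

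Fix an even continuous function $g$ on $\mathbb T_d$ with $0\le g\le3$, $\bar g=1$, and $g=0$ on $|y|\le\delta$. Let $\eta=10^{-3}$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta(s)=0$ for $|s|\le\eta$ and $\zeta(s)=1$ for $|s|\ge2\eta$. Define

$$S_0=2\kappa\int_0^y(b-\theta g),\qquad S_1=\int_0^y\Big[2\kappa\theta(g-1)+\frac{\bar V-V}{v}\Big],\qquad S_2=10^{-4}\frac{vA^2}{A^2+v^2}\int_0^y(1-g),$$

and set $S=S_0+\zeta(v/a)S_1+S_2$. The integrands are even with zero mean. So $S$ is bounded, periodic and odd in $y$, and $S(y,0)=S_0(y)$.

**Lemma 4.** We have $|S_v|+|S_{vv}|\le C$. Moreover, for some constant $c_1>0$,

$$Q+vS_y\ge c_1\big(V+\min(v^2,A^2)\big).\tag{10}$$

*Proof.* For $|v|\ge\eta a$ and $j=0,1,2$, we have $|\partial_v^jS_1|\le C\kappa a^{1-j}$. The first two $v$-derivatives of $S_2$ are bounded. This proves the first claim.

Where $g>0$, we have $V\ge A^2/2$. For $|v|\le2\eta a$, we also have $2\kappa|\theta v|g\le108\eta A^2$. Hence

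$$Q+vS_0'=\kappa v^2+V-2\kappa\theta vg\ \ge\ V/2\qquad(|v|\le2\eta a),\tag{11}$$

and the identity in Eq. (11) holds for all $v$. For $v\ne0$, Lemma 3 gives

$$Q+v\partial_y(S_0+S_1)=\kappa(v-\theta)^2+\bar V-\kappa\theta^2\ge A^2/8\ge V/512 .$$

A convex combination of these two inequalities gives $Q+v\partial_y(S_0+\zeta S_1)\ge V/512$ everywhere. To finish, add

$$v\partial_yS_2\ge10^{-4}\big(\tfrac12\min(v^2,A^2)-6V\big).\qquad∎$$

### C. Bounds on the best response

Set $\Psi=e^{S}\psi$ and $\Psi_0=e^{S_0}\psi$, with $\psi$ normalized so that $\sup\Psi=1$. By Lemma 4 and the oddness of $S$,

$$e^{-C|v|}\le\Psi/\Psi_0\le e^{C|v|},\qquad\varrho_b\propto\Psi(y,v)\Psi(-y,v).\tag{12}$$

By Lemma 1(i), the following is a martingale for the uncontrolled process:

$$\exp\Big(\Lambda t-\int_0^t(Q+vS_0')(Z_s)\,ds\Big)\Psi_0(Z_t).\tag{13}$$

For an open interval $I$, define a kernel for the uncontrolled process on $\mathbb R^2$ by

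$$\int k_I(z,z')f(z')\,dz'=\mathbb E_z\Big[e^{-\kappa_0\int_0^1v_s^2ds}f(Z_1);\ y_s\in I\text{ for all }s\le1\Big].$$

The kernel increases with $I$, and it has a positive lower bound on each compact subset of $(I\times\mathbb R)^2$. To see this, condition on both endpoints. The path $y$ is then their cubic interpolant plus a fixed centred Gaussian process. The support of that process in $C^1[0,1]$ consists of all paths with zero position and velocity at both ends. So $k_I$ is positive, and Fatou's lemma shows that it is lower semicontinuous.

For $0<s\le1$, the map $\Sigma(y,v)=(y_0+sy,s^{1/3}v)$ preserves the uncontrolled process if time is scaled by $s^{2/3}$. Suppose $y_0+sI\subset(-\delta,\delta)$, where $Q+vS_0'=\kappa v^2+V$. Restricting Eq. (13) to paths that remain in this interval gives

$$\Psi_0(\Sigma z)\ge\exp\Big(s^{2/3}\big(\Lambda-\sup_{y_0+sI}V\big)\Big)\int k_I(z,z')\,\Psi_0(\Sigma z')\,dz' .\tag{14}$$

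Let $E_0=\{|y|\le\delta/8,\ |v|\le1\}$.

**Lemma 5.** We have $|\Lambda|\le C$, and $\Psi_0\ge c$ on $E_0$. The normalizing integral in Eq. (12) lies between $c$ and $C$. For every $Y\in(0,\delta]$,

$$\varrho_b(y,v)\le\frac{C}{(1+v^2)^2}\exp\big(-c\sqrt{\Theta(Y)}\,(|y|-Y)_+\big).\tag{15}$$

*Proof.* *Step 1: an upper bound on $\Lambda$.* Use Eq. (14) with $\Sigma$ the identity and $I=(-\delta/4,\delta/4)$, where $V\le C$. It gives $\min_{E_0}\Psi_0\ge ce^{\Lambda}\min_{E_0}\Psi_0$. So $\Lambda\le C$.

*Step 2: decay of $\Psi$.* Let $\mu=c_1\sqrt{\Theta(Y)}$. Take $f_0\in C^1(\mathbb T_d)$ with $0\le f_0\le\mu$, $|f_0'|\le\mu$, and $f_0=0$ on $|y|\le Y$. Put

$$f=(1-\zeta(v/A))f_0+\zeta(v/A)\mu\ \ge f_0,\qquad\Phi=\frac{e^{-S-f}}{1+v^2}.$$

Since $\mu\le CA$, we have $|f_v|+|f_{vv}|\le C$. Where $f_y\ne0$, we have $|v|\le A$ and $V\ge\Theta(Y)$. Hence

$$|vf_y|\le\tfrac{c_1}2\big(V+\min(v^2,A^2)\big).$$

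Because $\psi$ has Gaussian decay, $\psi/\Phi$ attains its maximum at some point $z_0$. The process $\exp(\Lambda t-\int_0^tQ)\psi(Z_t)$ is a martingale. Comparing it with Dynkin's formula for $\Phi$ as $t\downarrow0$ gives $L\Phi\ge(Q-\Lambda)\Phi$ at $z_0$. This needs only that $\Phi$ is $C^1$ in $y$ and $C^2$ in $v$.

Now $L\Phi/\Phi=-v(S_y+f_y)+O(1)$, so Eq. (10) gives

$$\tfrac{c_1}2\big(V+\min(v^2,A^2)\big)\le\Lambda+C\qquad\text{at }z_0 .$$

Thus $\Lambda\ge-C$. Since $A$ is large, we also get $|v|\le C$, $V\le C$ and $f=f_0$ at $z_0$. At that point either $f_0=0$, or $\Theta(Y)\le V\le C$ and so $f_0\le\mu\le C$. In both cases $\psi/\Phi=(1+v^2)e^f\Psi\le C$ at $z_0$, and hence everywhere. Letting $f_0$ tend uniformly to $\mu(|y|-Y)_+$ gives

$$\Psi\le\frac{C}{1+v^2}\exp\big(-c_1\sqrt{\Theta(Y)}\,(|y|-Y)_+\big).\tag{16}$$

*Step 3: the mass of $\Psi$.* By Eq. (16), a maximum point of $\Psi$ has $|v|\le C$. So $\Psi_0\ge c$ there. Start the martingale (13) at this point and stop it at time $1\wedge T_R$, where $R\le2\eta a$ is a large constant. By Eq. (11), its exponential factor is at most $C$. The density of $Z_1$ is bounded, so

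$$c\le Ce^{CR}\Big(\mathbb P(T_R\le1)+\iint\Psi\Big).$$

Since $\mathbb P(T_R\le1)\le Ce^{-cR^2}$, fixing $R$ large gives $\iint\Psi\ge c_2>0$.

*Step 4: the lower bound on $E_0$.* Let $K$ be a large constant, greater than the bound on $\Theta(\delta/4)$. For $A$ large, choose $Y\in(\delta/4,\delta)$ with $\Theta(Y)=K$. Let $E_1=\{|y|\le Y-1/K,\ |v|\le K\}$. By Eq. (16), the integral of $\Psi$ outside $E_1$ is at most $CK^{-1/2}$. Fix $K$ so that this is at most $c_2/2$. Then $\iint_{E_1}\Psi_0\ge c$.

Apply Eq. (14) with $\Sigma$ the identity and $I=(-Y,Y)$, where $V\le128K$. The lower bound for $k_I$ on $E_0\times E_1$ is uniform in $Y$. Indeed, by monotonicity we may round $Y$ down to a finite grid of mesh $1/(2K)$. We obtain $\Psi_0\ge c$ on $E_0$.

The normalizing integral in Eq. (12) is therefore at least $c$. By Eq. (16) it is at most $C$, and Eq. (15) follows. ∎

A narrow platoon leaves room for a wide one, and conversely, so we cannot show directly that the best response preserves $\mathcal A$. We also need to know that the agents fill the room available to them.

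**Lemma 6.** There is a constant $p>0$ with the following property. If $\varepsilon=2^{-j}\delta/4$ for an integer $j\ge1$, and $\Theta(\delta/4+2\varepsilon)\le\varepsilon^{-2/3}$, then $\tau_{N_b}(\delta/4+\varepsilon)\ge c\,\varepsilon^p$.

*Proof.* Let $\Sigma_i$ be the scaling with $y_0=\delta/4$ and $s=2^{-i}\delta/4$. Define the boxes $R_i=\Sigma_i([-2,-1]\times[-1,1])$ for $i\ge1$. Then $R_1\subset E_0$.

Apply Eq. (14) with $\Sigma_i$ and $I=(-3,0)$. The corresponding interval lies in $|y|\le\delta/4$, where $V\le C$. The set $\Sigma_i^{-1}R_{i+1}$ is a compact subset of $I\times\mathbb R$ that does not depend on $i$. Hence

$$\min_{R_{i+1}}\Psi_0\ge c_3\min_{R_i}\Psi_0,$$

with $c_3\in(0,1)$ independent of $i$.

Apply Eq. (14) once more, with $\Sigma_j$ and $I=(-3,2)$. By hypothesis, $\varepsilon^{2/3}V\le128$ on the corresponding interval. So $\Psi_0\ge c\,c_3^{\,j}$ on $R'=\Sigma_j([1,\frac32]\times[-1,1])$. The mirror argument gives the same bound on the reflection of $R'$ in $y$.

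By Eq. (12) and Lemma 5, $\varrho_b\ge c\,c_3^{2j}$ on $R'$. This box lies in $y\ge\delta/4+\varepsilon$ and has area $\varepsilon^{4/3}$. The claim follows with $p=\frac43+2\log_2(1/c_3)$. ∎

### D. Proof of Theorem 2

The flux of $\varrho_b$ is constant. Evaluating it at $y=d/2$, and using Eq. (15) with $Y=\delta$, gives

$$|w_b|\le Ce^{-cA}\le1 .\tag{17}$$

Fix an even continuous probability density $n_0$, supported in $|y|\le3\delta/4$, with $\tau_{n_0}(\delta/2)>0$. Consider the map

$$(n,w)\mapsto\big(\lambda N_b+(1-\lambda)n_0,\ w_b\big),\qquad\lambda=\min\Big(1,\frac{\gamma}{\tau_{N_b}(3\delta/4)}\Big).$$

It sends $\mathcal A$ into itself. By Lemma 1(iii), it is continuous with relatively compact image. Schauder's theorem gives a fixed point $(n,w)$.

We claim that $\lambda=1$ at this fixed point. Choose $\varepsilon=2^{-j}\delta/4$ with $\frac12A^{-1/(p+2)}<\varepsilon\le A^{-1/(p+2)}$. There are two cases.

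*Case 1: $\Theta(\delta/4+2\varepsilon)>\varepsilon^{-2/3}$.* Eq. (15) with $Y=\delta/4+2\varepsilon\le\delta/2$ gives

$$\tau_{N_b}(3\delta/4)\le C\exp(-c\,\varepsilon^{-1/3}).$$

*Case 2: $\Theta(\delta/4+2\varepsilon)\le\varepsilon^{-2/3}$.* Lemma 6 applies. Since $n$ is a convex combination of $N_b$ and $n_0$, we get $\tau_n(\delta/4+\varepsilon)\ge c\,\varepsilon^p$. By the definition of $\Theta$, this says that $\Theta(3\delta/4-\varepsilon)\ge cA^2\varepsilon^p$. Now Eq. (15) with $Y=3\delta/4-\varepsilon$ gives

$$\tau_{N_b}(3\delta/4)\le C\exp(-cA\varepsilon^{1+p/2})\le C\exp(-cA^{1/2}).$$

In both cases the bound decays faster than any power of $A$. For $C_*$ large it is below $\gamma\asymp A^{-2}$. Hence $\lambda=1$, and $(n,w)=(N_b,w_b)$.

If $n\in C^k$, then $b\in C^{k+1}$ by Eq. (8), and so $n\in C^{k+1}$ by Lemma 1(iii). Thus $b$ is smooth. Extend $b$ and $\psi_b$ periodically to $\mathbb T_l$, where Lemma 1 applies again. Then

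$$\rho=\varrho_b/q,\qquad H=-\kappa^{-1}\log\psi_b,\qquad\chi=\chi_b$$

is a travelling wave of speed $\omega$, with density even and $d$-periodic in $y$. It remains to check (a)–(c).

(a) Integrate Eq. (15) with $Y=\delta/2$. This gives

$$\tau_n(\delta/2)\le C\,\Theta(\delta/2)^{-1/2}=CA^{-1}\tau_n(\delta/2)^{-1/2}.$$

Hence $\tau_n(\delta/2)\le CA^{-2/3}\le C(r/\omega^6)^{1/3}$. The uniform density has tail $1/(2d)$ at $\delta/2$, so the wave is inhomogeneous for $C_*$ large.

(b) The first bound follows from Eq. (15). The second follows from $m\ge\omega d/2-1$.

(c) We have $\chi=a^2+\Lambda/\kappa=a^2+O(r)$. By Eq. (17),

$$\big|a^2-(\omega-G(\omega d/2))^2\big|\le C\omega^5e^{-cA}\le CrA^2e^{-cA}\le Cr .\qquad∎$$

## V. Conclusions and Discussion

On rings of length at least $21/5$, the kinetic Czirók MFG has inhomogeneous travelling waves for all $r,\sigma,h>0$. This includes $r>r_c$, and also $h<4$, where there is no homogeneous ordered state. The transition found in Ref. [3] is thus a change in the stability of the homogeneous state, and it does not mark the onset of waves. The infimum of $|\omega|$ over all inhomogeneous waves grows like $r^{1/6}$ as $r\to\infty$.

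The homogeneous states are the cheapest of all travelling wave equilibria. At fixed parameters, the platoon waves have cost $\chi\sim(hd^3/1000)^2\omega^6$ as $\omega\to\infty$. The price of anarchy of the ergodic game is therefore infinite. This depends on $G$ being unbounded: for a bounded response, Eq. (6) gives $\chi\le\sigma^2\sqrt r+\sup G^2$.

These waves also limit the sense in which the game reproduces the Czirók model. In that model $du=(G(m)-u)\,dt+\sigma\,dW$, so every travelling wave satisfies $\mathbb Eu=\mathbb E\,G(m)$. By Theorem 2(b), the two sides have opposite signs in a platoon wave.

Our constants are not explicit, and we have not determined which speeds between $c_*r^{1/6}$ and $C_*r^{1/6}$ occur. We also do not know whether platoon waves are stable, or whether they arise as turnpikes of finite-horizon games with zero terminal cost. Our results are therefore compatible with their absence from the computations of Ref. [3].
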